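# The Disk Maximizes the Total Escape Time of a Dubins Car at Fixed Perimeter

Claude

*Autonomous unpublished manuscript*

*Abstract*—A constant-speed vehicle with minimum turn radius $R$ leaves a planar region as quickly as it can. Integrating its escape time over all initial positions and headings gives the total escape time of the region. It is proved that, for every $R>0$, the disk is the unique maximizer among all regions, convex or not, bounded by a simple closed curve of given length. The maximum is computed explicitly. The proof shrinks the boundary by curve shortening flow and bounds the rate of change using one chord for each optimal trajectory. Next, among convex regions of given area at least $\pi(50R)^2$, the disk is shown to be the unique maximizer of the mean escape time. The area problem for smaller or non-convex regions is left open.

## I. INTRODUCTION

When a region is suddenly closed to traffic, every vehicle inside must leave it. The time this takes depends on the turn radius of the vehicles and on the shape of the region. If positions and headings are uniformly distributed, the vehicle-time spent clearing the region is proportional to the integral of the min-time value function over the state space. This work asks which shape makes that integral largest.

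The vehicle model is due to Dubins [1], and its reachable positions were described by Cockayne and Hall [2]. Min-time escape from a disk was solved by Molloy and Shames [3] and revisited in [4]. Weintraub, Von Moll, Casbeer, Manyam, Pachter, and Taylor [5] solved the problem for a line and then, edge by edge, for a convex polygon. In these works the region is fixed. Here the polygons of [5] are compared with the disk of [3], [4].

Such comparisons are classical for other dynamics. For Brownian motion the integrated exit time is a multiple of the torsional rigidity, which the disk maximizes at given area by Pólya's proof of Saint-Venant's inequality [6]. If the vehicle cannot turn ($R=\infty$) and the region is convex, the integral is $\iint|p-q|^{-1}dp\,dq$, and the disk is optimal by results of Blaschke and Carleman [7], [8]. If the vehicle turns instantly ($R=0$), the escape time is the distance to the boundary, and optimality follows from the Brunn–Minkowski inequality. No comparison for $0<R<\infty$ seems to be known. The mean escape time of an agile agent who does not know its position was studied in [9], [10], but there the path is optimized and the region is fixed.

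Two ideas are borrowed. Curve shortening flow [11] has been used to prove other geometric inequalities [12], [13]. Minkowski averaging over rotations is a standard device [14], applied to containment problems in [15].

Three results are obtained:

1) The total escape time of a disk is computed explicitly.
2) For every turn radius, the disk uniquely maximizes the total escape time at given perimeter. A stability estimate holds for convex regions (Theorem 1).
3) Among convex regions of given area at least $\pi(50R)^2$, the disk uniquely maximizes the mean escape time (Theorem 2).

Section II turns escape into a containment problem. Section III computes the variation of the total escape time and evaluates it for the disk. The perimeter and area constraints are treated in Sections IV and V, and Section VI concludes.

## II. ESCAPE TIME AND THE REACHABLE SET

Write $n(\theta)=(\cos\theta,\sin\theta)$ and $e(\theta)=n'(\theta)$. The vehicle obeys

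$$\dot p=v\,n(\theta),\qquad \dot\theta=\frac vR\,u,\qquad |u|\le1 .$$

Let $\tau_K(p,\theta)$ be the least time needed to reach the boundary of a bounded region $K$. The *total escape time* is

$$M(K)=\int_K\int_0^{2\pi}\tau_K(p,\theta)\,d\theta\,dp,$$

and the *mean escape time* is $M(K)/(2\pi|K|)$, where $|K|$ is the area. Clearly $M$ is monotone under inclusion. Units are chosen so that $R=v=1$; in other units the total is $(R^3/v)\,M(K/R)$.

Let $B_r$ be the disk of radius $r$ about the origin. Define $a$, $b$, $\delta$ by

$$|K|=\pi a^2,\qquad \operatorname{Per}K=2\pi b,\qquad \delta=b^2-a^2 .$$

The average of a $2\pi$-periodic function is denoted by $\langle\cdot\rangle$.

### A. Convex Hull of the Reachable Set

Let $A_t$ be the convex hull of the positions reachable within time $t$ from $p=0$, $\theta=0$. Let $h_t(\psi)=\max_{x\in A_t}x\cdot n(\psi)$ be its support function. The first lemma is the solution of [5] for a line, written as distance in terms of time.

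**Lemma 1**. For $|\psi|\le\pi$,

$$h_t(\psi)=\max\Big\{0,\ \int_0^t\cos\big((|\psi|-t')_+\big)\,dt'\Big\}.\tag{1}$$

This is a convex function of $t$. Moreover $h_t(\psi)\ge t-|\psi|+\sin|\psi|$, with equality for $t\ge|\psi|$.

*Proof*: At time $t'$ the angle between the heading and $n(\psi)$ is at least $(|\psi|-t')_+$. Turning hard toward $n(\psi)$ and then driving straight attains this bound at all times. The integrand in (1) is nondecreasing, so the integral is convex in $t$, and its maximum over $[0,t]$ occurs at an endpoint. The last claim follows by integrating $1-\cos((|\psi|-t')_+)$. ∎

In particular $A_t\subset B_t$, $\operatorname{Per}A_\pi=\pi^2+4$, and

$$A_t=A_\pi+B_{t-\pi}\qquad(t\ge\pi).\tag{2}$$

The proof also shows that $A_t$ is the convex hull of the origin, the *front*

$$x(\eta)=(0,1)-e(\eta)+(t-\eta)\,n(\eta),\qquad 0\le\eta\le\min(t,\pi),$$

and the mirror image of the front in the first axis.

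Apart from a null set, the pairs $(t,\psi)$ with $0<\psi<\pi$ are of three types. Negative $\psi$ are symmetric.

| Type | Range | Support point of $A_t$ |
|---|---|---|
| TS (turn-straight) | $\psi<t$ | $x(\psi)$ |
| T (turn only) | $t<\psi<(t+\pi)/2$ | $x(t)=(\sin t,1-\cos t)$ |
| O (origin) | $\psi>(t+\pi)/2$ | $0$ |

In each case the radius of curvature $h_t+h_t''$ equals $s:=(t-|\psi|)_+$.

Write $A^\theta$ for the rotation of $A$ by $\theta$, and $K\ominus A=\{p:p+A\subset K\}$. If $K$ is convex, then $\tau_K(p,\theta)>t$ exactly when $p+A_t^\theta$ lies in the interior of $K$. Hence

$$M(K)=\int_0^\infty\int_0^{2\pi}|K\ominus A_t^\theta|\,d\theta\,dt.\tag{3}$$

*Remark*. The disk does not maximize the worst-case escape time. By Lemma 1, $A_t\subset(t/T)A_T$ for $t<T$, so $\sup\tau=T$ in the region $A_T$. A disk with the same perimeter or area contains no copy of $A_T$, so it has $\sup\tau<T$. The theorems below therefore cannot be proved by comparing the inner integrals in (3) one $t$ at a time.

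### B. Facts from Convex Geometry

For a convex body $C$, let $h_C$ be its support function. Let $S_C=h_C+h_C''$ be boundary length, viewed as a measure on normal angles. The following facts are standard [14], [16].

1) $\operatorname{Per}C=\int h_C\,d\varphi$. The mixed area $V(C,L)=\frac12\int h_C\,dS_L$ is symmetric and monotone, $V(C,C)=|C|$, and $V(C,L)^2\ge|C||L|$.
2) (Aleksandrov's lemma) Let $f$ be continuous, and suppose $C=\{p:p\cdot n\le f\}$ has interior. Then $S_C$ is concentrated on the *contact set* $\{h_C=f\}$. Under a uniformly differentiable variation $\dot f$, the area of $C$ changes at rate $\int\dot f\,dS_C$. This applies to $C=K\ominus A$ with $f=h_K-h_A$.
3) If $\hat h_k$ are the Fourier coefficients of $h_K$, then $\delta=\sum_{|k|\ge2}(k^2-1)|\hat h_k|^2$. The inradius $m$ satisfies Bonnesen's inequality $b-\sqrt\delta\le m\le b$.
4) While $C\ominus B_\sigma$ has interior, its area decreases in $\sigma$ at a rate equal to its perimeter, and the square root of its area is concave.

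## III. VARIATION OF THE TOTAL ESCAPE TIME

In this section $K$ is convex, with smooth boundary of positive curvature. Write $h=h_K$ and $\rho=h+h''$, so that $\langle h\rangle=\langle\rho\rangle=b$. The boundary point with outward normal $n(\varphi)$ is $y(\varphi)=hn+h'e$, and $y'=\rho e$.

### A. Curve Shortening

By the theorem of Gage and Hamilton [11], the flow $\partial_\varepsilon h=-1/\rho$ produces smooth, positively curved bodies $K_\varepsilon$ that shrink to a point at a finite time $\varepsilon^*$. Put

$$X=\Big\langle\frac{(\rho-b)^2}{\rho}\Big\rangle=b^2\langle1/\rho\rangle-b\ \ge0 .$$

Along the flow, area decreases at rate $2\pi$ and $b$ at rate $\langle1/\rho\rangle$. Therefore

$$b\,\frac{db}{d\varepsilon}=-\Big(1+\frac Xb\Big),\qquad \frac{d\delta}{d\varepsilon}=-\frac{2X}{b}.\tag{4}$$

Translate $A_t^{\varphi-\psi}$ so that its support point in direction $n(\varphi)$ is $y(\varphi)$. Call $(t,\psi)$ *feasible at* $\varphi$ if this translate lies in $K$. Define

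$$G_K(\varphi)=\iint_{\text{feasible}}\Big(1-\frac{s}{\rho(\varphi)}\Big)\,d\psi\,dt ,$$

where $t>0$ and $|\psi|<\pi$.

**Lemma 2**. $\displaystyle M(K)=2\pi\int_0^{\varepsilon^*}\langle G_{K_\varepsilon}\rangle\,d\varepsilon$.

*Proof*: Fix $A=A_t^\theta$, and let $C=K_\varepsilon\ominus A$ and $f=h-h_A$. While $C$ has interior, Fact 2 gives $d|C|/d\varepsilon=-\int\rho^{-1}dS_C$.

The body $K_\varepsilon$ is an intersection of disks of radius $\max\rho$. So is $C$, being an intersection of translates of $K_\varepsilon$. Hence $S_C\le(\max\rho)\,d\varphi$. The function $f$ is piecewise $C^2$, so $h_C''=f''$ almost everywhere on the contact set $\Gamma$. It follows that $dS_C=\mathbf 1_\Gamma\,(\rho-s)\,d\varphi$.

Now $\varphi\in\Gamma$ means that some translate of $A$ inside $K_\varepsilon$ touches the supporting line with normal $n(\varphi)$. It can do so only at $y(\varphi)$. Thus $\varphi\in\Gamma$ means that $(t,\varphi-\theta)$ is feasible at $\varphi$.

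The sets $C$ are nested, and their area tends to zero as they lose their interior. Integrate in $\varepsilon$, then in $\theta$ and $t$, and apply (3) and Tonelli's theorem. ∎

### B. Chord Tests

Split $G=G^{TS}+G^T+G^O$ according to type. For $0<\gamma<\pi$, write the length of the chord of $K$ issuing from $y(\varphi)$ in the direction $\pm\cos\gamma\,e(\varphi)-\sin\gamma\,n(\varphi)$ as

$$2\,r_\pm(\varphi,\gamma)\sin\gamma .$$

For $B_b$ one has $r_\pm\equiv b$. Let $U_\gamma(r)=\arcsin\min(r\sin\gamma,\cos\gamma)$.

**Lemma 3**. At every $\varphi$,

$$G^{TS}\le\sum_\pm\int_0^\pi\!\int_0^{(r_\pm(\varphi,\psi)-\tan(\psi/2))_+}\Big(1-\frac s\rho\Big)_+ds\,d\psi,\tag{5}$$

$$G^T,\ G^O\le2\sum_\pm\int_0^{\pi/2}U_\gamma\big(r_\pm(\varphi,\gamma)\big)\,d\gamma.\tag{6}$$

*Proof*: Take $\psi>0$. Negative $\psi$ supplies the other sign in each sum.

In type TS, the mirror image of $x(\psi)$ belongs to $A_t$. It lies at distance $2(s+\tan(\psi/2))\sin\psi$ from $x(\psi)$, in the direction $-\cos\psi\,e(\psi)-\sin\psi\,n(\psi)$. Feasibility therefore requires

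$$s+\tan(\psi/2)\le r_-(\varphi,\psi).\tag{7}$$

In type T put $t=2\alpha$ and $\psi=\pi/2+\alpha-\gamma$. In type O put $t=2\alpha$ and $\psi=\pi/2+\alpha+\gamma$. In both cases the range is $\alpha,\gamma>0$, $\alpha+\gamma<\pi/2$, and $d\psi\,dt=2\,d\alpha\,d\gamma$. The segment joining $0$ and $x(t)$ has length $2\sin\alpha$ and leaves the support point at angle $\gamma$ to the supporting line. Feasibility therefore requires

$$\sin\alpha\le r_\pm(\varphi,\gamma)\sin\gamma,\tag{8}$$

with sign $+$ in type T and $-$ in type O. ∎

### C. The Disk

**Lemma 4**. In a disk, the tests (7) and (8) are also sufficient for feasibility. Hence (5) and (6) are equalities.

*Proof*: Work in the frame of $A_t$. The center of the disk is $o=x-b\,n(\psi)$, where $x$ is the support point. Put

$$q(\eta)=(x(\eta)-o)\cdot e(\eta)=((0,1)-o)\cdot e(\eta)-1 .$$

Then $\frac d{d\eta}|x(\eta)-o|^2=2(t-\eta)q(\eta)$. The second coordinate of $o$ is $-q(0)$. So if $q(0)\ge0$, each mirrored point is no farther from $o$ than its original, and only the front and the origin need checking.

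In type TS, $(0,1)-o=e(\psi)+(b-s)n(\psi)$, and so

$$q(\eta)=\sin(\psi-\eta)\Big[b-s-\tan\frac{\psi-\eta}2\Big].$$

By (7) the bracket is nonnegative on $[0,\pi]$. Thus $q(0)\ge0$, and the farthest point of the front is $x(\psi)$, which lies on the circle. Also $|o|^2=(b-s)^2-2q(0)\le b^2$.

In types T and O, the points $0$ and $x(t)$ lie in the disk by (8). The values $q(0)$ and $q(t)$ are, in some order, $b\cos(\alpha+\gamma)$ and

$$b\cos(\alpha+\gamma)+2\sin\alpha\,(b\sin\gamma-\sin\alpha).$$

Both are positive. The set $\{q\ge0\}$ is an arc shorter than $\pi$, and $t<\pi$, so $q\ge0$ on $[0,t]$. The farthest point of the front is therefore $x(t)$. ∎

Let $I(b)=\int_0^{\pi/2}U_\gamma(b)\,d\gamma$. Then $I(0)=0$, $I(\infty)=\pi^2/8$, and

$$I'(b)=\int_0^{\operatorname{arccot}b}\frac{\sin\gamma\,d\gamma}{\sqrt{1-b^2\sin^2\gamma}}=\frac1{2b}\ln\Big(1+\frac{2b}{1+b^2}\Big).\tag{9}$$

For $B_b$, (6) gives $G^T=G^O=4I(b)$, and the inner integral in (5) is $(b^2-\tan^2(\psi/2))_+/(2b)$. Thus $G$ has the constant value

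$$G_0(b)=8I(b)+2\Big(b+\frac1b\Big)\arctan b-2 .\tag{10}$$

By Lemma 2 and (4), the total escape time of the disk is

$$F(b):=M(B_b)=2\pi\int_0^b r\,G_0(r)\,dr.\tag{11}$$

Differentiating (10) gives

$$G_0'(b)=8I'(b)+2\arctan b+\frac{2(b-\arctan b)}{b^2}>0.\tag{12}$$

*Remark*. The mean escape time of $B_b$ is $b/3+\pi/2-2/\pi+O(1/b)$ for large $b$. As $b\to0$ it is asymptotic to $8b/(3\pi)$, the straight-line value given in [10].

## IV. PRESCRIBED PERIMETER

In Lemmas 5 and 6, $K$ is again smooth and positively curved.

### A. Averaging the Tests

**Lemma 5**. For each sign and each $\gamma\in(0,\pi)$ there is a positive function $\hat r(\varphi)\ge r_\pm(\varphi,\gamma)$ with $\langle\hat r\rangle=b$ and $\langle E(\hat r)\rangle\le\langle E(\rho)\rangle$ for every convex $E$.

*Proof*: Since $r_-(\varphi,\gamma)=r_+(\varphi,\pi-\gamma)$, assume $\gamma\le\pi/2$. By symmetry take the sign $+$. The far end of the chord lies in the supporting half-plane with normal $n(\varphi+2\gamma)$. Hence

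$$2r_+\sin^2\gamma\le\big(y(\varphi+2\gamma)-y(\varphi)\big)\cdot n(\varphi+2\gamma)=\int_0^{2\gamma}\rho(\varphi+\eta)\sin(2\gamma-\eta)\,d\eta .$$

The kernel is nonnegative with mass $2\sin^2\gamma$. Let $\hat r$ be the right side divided by this mass, and apply Jensen's inequality. ∎

**Lemma 6**. With $\gamma_0=\operatorname{arccot}b$,

$$\langle G_K\rangle\le G_0(b)+\big(4\gamma_0+\tfrac32\big)X .$$

*Proof*: The three types are treated separately.

*Type O.* Fix $\psi$ with $\pi/2<|\psi|<\pi$. The sets $A_t$ are nested, so the feasible times of this type form an interval from $0$ to some $t(\varphi)\le2|\psi|-\pi$. For every $\eta$,

$$y(\varphi)\cdot n(\varphi+\eta)+h_{t(\varphi)}(\psi+\eta)\le h(\varphi+\eta).$$

Average over $\varphi$ and use the convexity in Lemma 1. This gives $b\cos\eta+h_{\langle t\rangle}(\psi+\eta)\le b$, so all times below $\langle t\rangle$ are feasible in $B_b$. Hence $\langle G^O\rangle\le4I(b)$.

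*Type T.* If $\gamma\ge\gamma_0$, then $U_\gamma(r)\le\pi/2-\gamma=U_\gamma(b)$ for all $r$.

Let $\gamma<\gamma_0$. Put $x_0=b\sin\gamma$, $x_1=\cos\gamma>x_0$, and $c_i=\sqrt{1-x_i^2}$. Write the Taylor expansion

$$\arcsin x=\arcsin x_0+\frac{x-x_0}{c_0}+Q(x)(x-x_0)^2 .$$

Since $\arcsin''$ is increasing, so is $Q$. The inequality $\vartheta\le2\tan(\vartheta/2)$ gives $\arcsin x_1-\arcsin x_0\le2(x_1-x_0)/(c_0+c_1)$. Consequently, for $0\le x\le x_1$,

$$Q(x)\le Q(x_1)\le\frac{x_0+x_1}{c_0(c_0+c_1)^2}\le\frac{1+x_0}{4c_0^2c_1}=\frac1{4(1-x_0)\sin\gamma}.$$

Taking $x=r\sin\gamma$ with $0<r\le\cot\gamma$ yields

$$U_\gamma(r)\le U_\gamma(b)+U_\gamma'(b)(r-b)+\frac{\cos\gamma}{4(1-b\sin\gamma)}\,\frac{(r-b)^2}r .\tag{13}$$

For $r\ge\cot\gamma$ the left side is constant and the right side increases, so (13) holds for all $r>0$.

Now use $U_\gamma(r_\pm)\le U_\gamma(\hat r)$, apply (13) at $\hat r$, and average. The function $(r-b)^2/r$ is convex, so Lemma 5 and (6) give

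$$\langle G^T\rangle-4I(b)\le X\int_0^{\gamma_0}\frac{\cos\gamma\,d\gamma}{1-b\sin\gamma}=\frac{\frac12\ln(1+b^2)+\operatorname{arsinh}b}{b}\,X\le\frac32X .$$

*Type TS.* Put $z=\tan(\psi/2)$ and $\lambda=\min(z/b,1)$. Since $(1-s/\rho)_+\le\lambda+(1-\lambda-s/\rho)_+$, the inner integral in (5) is at most

$$\lambda\,(r_\pm-z)_++\tfrac12(1-\lambda)^2\rho ,$$

with equality when $r_\pm=\rho=b$. By Lemma 5, $\langle(r_\pm-z)_+\rangle\le\langle(\rho-z)_+\rangle$. For $z<b$, write the latter as $b-z+\langle(z-\rho)_+\rangle$. Since $d\psi=2\,dz/(1+z^2)$, the average $\langle G^{TS}\rangle$ exceeds its value for $B_b$ by at most $\langle E(\rho)\rangle$, where

$$E(\rho)=\begin{cases}\displaystyle\frac4b\int_\rho^b\frac{z(z-\rho)}{1+z^2}\,dz,&\rho\le b,\\[3mm]\displaystyle4\int_b^\rho\frac{\rho-z}{1+z^2}\,dz,&\rho\ge b.\end{cases}$$

It remains to show that $E(\rho)\le4\gamma_0(\rho-b)^2/\rho$.

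For $\rho\le z\le b$ one has $\rho z/(1+z^2)\le b^2/(1+b^2)$. This proves the claim for $\rho\le b$, with the smaller constant $2b/(1+b^2)=\sin2\gamma_0$.

For $\rho\ge b$, use Chebyshev's integral inequality for the probability measure $b\,dz/z^2$ on $(b,\infty)$. The function $(\rho-z)_+$ decreases, while $z^2/(b(1+z^2))$ increases and has mean $\gamma_0$. Thus

$$E(\rho)\le4\gamma_0\Big(\rho-b-b\ln\frac\rho b\Big)\le4\gamma_0\frac{(\rho-b)^2}\rho ,$$

where the last step uses $\ln(\rho/b)\ge1-b/\rho$. ∎

### B. The Isoperimetric Inequality

**Lemma 7**. For all $b>0$, $G_0(b)/b\ge4\operatorname{arccot}b+8-2\pi$.

*Proof*: Let $\beta=\arctan b$. By (9) and $\ln(1+x)\ge2x/(2+x)$,

$$I'(b)\ge\frac1{1+b+b^2}=\frac{1-\sin^2\beta}{1+\sin\beta\cos\beta}\ge1-\sin\beta .$$

The function $D(b)=G_0(b)-4b\operatorname{arccot}b$ tends to $0$ as $b\to0$. By (12),

$$D'(b)\ge8-2\pi+(6\beta+2\sin2\beta-8\sin\beta).$$

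The term in parentheses vanishes at $\beta=0$ and has derivative $2(2\cos\beta-1)^2\ge0$. ∎

**Theorem 1**. Let $K$ be the region enclosed by a simple closed curve of length $2\pi b$. Then $M(K)\le F(b)$, with equality only for a disk. If $K$ is convex, then

$$M(K)\le F(b)-\frac{2\pi}{15}\,(b^2-a^2)^{3/2}.\tag{14}$$

*Proof*: First let $K$ be smooth and positively curved. Since $8-2\pi-\frac32>\frac15$, Lemmas 6 and 7 give

$$\langle G\rangle\le G_0(b)\Big(1+\frac Xb\Big)-\frac X5$$

at every stage of the flow. By (4), (11), and $b\ge\sqrt\delta$,

$$2\pi\langle G\rangle\le-\frac{d}{d\varepsilon}F(b)+\frac{\pi b}5\frac{d\delta}{d\varepsilon}\le-\frac d{d\varepsilon}\Big[F(b)-\frac{2\pi}{15}\delta^{3/2}\Big].$$

Both $b$ and $\delta$ tend to zero at $\varepsilon^*$, so Lemma 2 yields (14). Every convex body is a limit of smooth, positively curved bodies containing it. Monotonicity of $M$ then extends (14) to all convex $K$.

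A general $K$ lies in its convex hull, whose perimeter is at most $2\pi b$. Since $F$ is strictly increasing, $M(K)\le F(b)$. If equality holds, (14) forces the hull to be a disk. The boundary curve contains all extreme points of the hull, so it is the circle. ∎

Since $b$ is arbitrary, the theorem covers every turn radius. In particular, every simple polygon has a smaller total escape time than the disk of the same perimeter.

## V. PRESCRIBED AREA

A large convex region is now peeled by inner parallel bodies down to a core of inradius 15, to which Theorem 1 is applied. Passing from perimeter to area in the core incurs a loss, which is recovered in the outer layers. Define

$$\ell(K)=\int_0^\pi\big\langle\operatorname{Per}(K\ominus A_t^\theta)\big\rangle\,dt,\qquad w(K)=\big\langle|K\ominus A_\pi^\theta|\big\rangle,$$

where the averages are over $\theta$.

### A. One Layer

**Lemma 8**. Let $K$ be convex, with inradius $m\ge15$ and $\delta\le16$. Then $\ell(K)\le\ell(B_b)$ and

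$$w(K)\le w(B_b)-\pi\Big(1-\frac2b-\frac{20}{b^2}\Big)\delta .$$

*Proof*: For $t\le\pi$, the bodies $C_\theta=K^{-\theta}\ominus A_t$ have interior and satisfy $C_\theta+A_t\subset K^{-\theta}$. Averaging support functions over $\theta$ gives a body contained in $B_b\ominus A_t$ with perimeter $\langle\operatorname{Per}C_\theta\rangle$. This proves the first claim.

For the second claim, write $A=A_\pi$ and

$$W(\lambda)=w(\lambda K)-w(B_{\lambda b}),\qquad 4/b\le\lambda\le1 .$$

By Fact 3, $m/b\ge m/(m+4)\ge15/19>\pi/4$. So $\lambda K$ has inradius greater than $\pi$, and all the bodies below have interior.

*Contact set of the disk.* Let $r=\lambda b\ge4$. By Lemma 4 and (7), the contact set of $B_r\ominus A$ is $\Gamma=\{|\psi|\le\pi-\omega\}$, where $\omega\in(0,\pi)$ is the unique root of $\omega+\cot(\omega/2)=r$. The left side is at most $2/\omega+5\omega/6$, which is less than $4$ at $\omega=0.57$. Hence $\omega<0.57$, $r\omega<2.28$, and $\tan\omega<1.13\,\omega$. It follows that

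$$\omega+\tfrac13\tan\omega\le\pi/r.\tag{15}$$

*Derivative of $W$.* Let $L\supset K$ be the intersection of the supporting half-planes of $K$ with normal angles in $\theta+\Gamma$. Then $S_L$ is concentrated on $\theta+\Gamma$, and $h_L=h$ there. On the complementary arc, $h_L$ is the sinusoid taking the values $h_1,h_2$ of $h$ at the two ends. With $C=\lambda K\ominus A^\theta$, Facts 1 and 2 give

$$\frac12\frac{d|C|}{d\lambda}=V(C,K)\le V(C,L)\le\lambda|L|-V(A^\theta,L).\tag{16}$$

For $K=B_b$ both inequalities are equalities, because $\theta+\Gamma$ is then the contact set of $C$.

The function $h_L$ depends linearly on $h$. So $\langle V(A^\theta,L)\rangle$ is the same for $K$ as for $B_b$. Next,

$$|L|=\frac12\int_{\theta+\Gamma}(h^2-h'^2)\,d\varphi+\frac{2h_1h_2-(h_1^2+h_2^2)\cos2\omega}{2\sin2\omega},$$

and averaging over $\theta$ gives

$$\langle|L|\rangle=\sum_k|\hat h_k|^2\Big[(\pi-\omega)(1-k^2)+\frac{\cos2k\omega-\cos2\omega}{\sin2\omega}\Big].$$

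The term $k=0$ is the value for $B_b$, and the terms $k=\pm1$ vanish. For $|k|\ge2$ the fraction is at most $\tan\omega\le\frac13(k^2-1)\tan\omega$. By (15), (16), and Fact 3,

$$W'(\lambda)\le-2\pi\Big(\lambda-\frac1b\Big)\delta .$$

Integration yields

$$W(1)\le W(4/b)-\pi\Big(1-\frac2b-\frac8{b^2}\Big)\delta.\tag{17}$$

*Initial value of $W$.* Let $\lambda=4/b$, $C_*=B_4\ominus A$, and $C=\lambda K^{-\theta}\ominus A$. By Fact 2, $V(C,C_*)\le|C_*|+\xi(\theta)$, where

$$\xi(\theta)=\frac\lambda2\int\big(h(\theta+\psi)-b\big)\,dS_{C_*}(\psi).$$

Fact 1 then gives $|C|\le(|C_*|+\xi)^2/|C_*|$. Here $\langle\xi\rangle=0$. The first harmonics of $S_{C_*}$ vanish, so Fact 3 gives $\langle\xi^2\rangle\le\lambda^2P_*^2\delta/12$, where $P_*=\operatorname{Per}C_*$.

From $C_*+A\subset B_4$ one has $P_*\le8\pi-\pi^2-4$. From $C_*\supset B_{4-\pi}$ one has $|C_*|\ge(4-\pi)P_*/2$. Thus $P_*^2/|C_*|<27$, and

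$$W(4/b)\le\frac{\langle\xi^2\rangle}{|C_*|}\le\frac{36\,\delta}{b^2}\le\frac{12\pi\delta}{b^2}.$$

Substituting into (17) completes the proof. ∎

### B. Summing the Layers

**Theorem 2**. Let $K$ be convex with area $\pi a^2$, where $a\ge50$. Then $M(K)\le F(a)$, with equality only for a disk. Equivalently, the disk uniquely maximizes the mean escape time among convex regions of this area.

*Proof*: Suppose that $M(K)\ge F(a)$ and that $K$ is not a disk, so $\delta>0$.

*Step 1: $\delta<16$.* By Lemma 1, $\tau_K\le\operatorname{dist}(p,\partial K)+|\psi|-\sin|\psi|$, where $\psi$ is the angle between the heading and the normal of a nearest supporting line. By Fact 4, $|K\ominus B_\sigma|\le\pi(a-\sigma b/a)_+^2$. Integrating these bounds gives

$$M(K)\le\frac{2\pi^2a^4}{3b}+(\pi^2-4)\pi a^2 .$$

By (9), $I'(r)\le1/(1+r^2)$, so $8I(r)\ge\pi^2-8/r$. Also $2r\arctan r\ge\pi r-2$. Hence $G_0(r)\ge\pi r+\pi^2-4-8/r$, and

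$$F(a)\ge\frac{2\pi^2a^3}3+(\pi^2-4)\pi a^2-16\pi a .$$

Comparison gives $1-a/b\le24/(\pi a^2)<0.004$. Therefore $\delta\le2b^2(1-a/b)\le(48/\pi)(b/a)^2<16$. By Fact 3, the inradius $m_0$ of $K$ exceeds $46$.

*Step 2: the layers.* For $0<m\le m_0$, let $K[m]=K\ominus B_{m_0-m}$, which has inradius $m$. From here on $a$, $b$, $\delta$ refer to $K[m]$.

Fact 4 gives $d(a^2)/dm=2b$. The inclusion $K[m]+B_\eta\subset K[m+\eta]$ gives $b(m+\eta)\ge b(m)+\eta$. Thus $\delta(m)$ is continuous and nondecreasing, and Lemma 8 applies for $15\le m\le m_0$.

By (2) and (3),

$$\frac{M(K[m])}{2\pi}=\int_0^\pi\big\langle|K[m]\ominus A_t^\theta|\big\rangle\,dt+\int_0^m w(K[m'])\,dm' .$$

The sets $K[m]\ominus A_t^\theta$ are inner parallel bodies of $K\ominus A_t^\theta$. So Fact 4 gives

$$\frac d{dm}M(K[m])=2\pi\big(\ell(K[m])+w(K[m])\big).$$

Applied to disks, this identity reads $\ell(B_b)+w(B_b)=b\,G_0(b)$.

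Put $Z(m)=M(K[m])-F(a(m))$. Since $dF(a)/dm=2\pi b\,G_0(a)$ and $b\ge m$, Lemma 8 yields

$$\frac{Z'(m)}{2\pi}\le b\big(G_0(b)-G_0(a)\big)-\pi\Big(1-\frac2m-\frac{20}{m^2}\Big)\delta .$$

For $m\ge15$, the bound $\delta\le16$ gives $a\ge0.96\,b>14$. For $r\ge14$, (12) and $\operatorname{arccot}r\ge1/r-1/(3r^3)$ give $G_0'(r)\le\pi+8/(1+r^2)<1.014\,\pi$. The first term on the right is therefore at most $1.014\,\pi\delta\,b/(a+b)\le0.52\,\pi\delta$. Hence

$$Z'(m)\le-2\pi^2\Big(0.48-\frac2m-\frac{20}{m^2}\Big)\delta(m),\qquad15\le m\le m_0.\tag{18}$$

The factor in parentheses is positive for $m\ge15$, and its integral over $[15,46]$ exceeds $11.7$.

*Step 3: the core.* At $m=15$, Fact 3 gives $b\le19$. By Theorem 1,

$$Z(15)\le F(b)-F(a)\le\pi\,G_0(19)\,\delta(15)\le70\pi\,\delta(15),$$

because $G_0(19)<\pi^2+19\pi<70$. Since $2\pi\cdot11.7>70$ and $\delta$ is nondecreasing, (18) gives $Z(46)\le0$. Finally, $\delta(m)>0$ near $m_0>46$, so (18) gives $Z(m_0)<0$. This contradicts $M(K)\ge F(a)$. ∎

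## VI. CONCLUSION

The min-time escape of a Dubins car was studied as a function of the region. The known solution for a line gave the convex hull of the reachable set. One chord test for each type of contact then bounded the variation of the total escape time, with equality for the disk. As a result, the disk is the unique maximizer at fixed perimeter for every turn radius, although it never maximizes the worst-case escape time. It is also the unique maximizer at fixed area among convex regions of area at least $\pi(50R)^2$.

The constant 50 was not optimized. The area inequality holds in both limits $R=0$ and $R=\infty$, which suggests that it holds for all sizes and without convexity. That statement is not proved here. It is left for future work, together with the optimal polygon having a given number of edges.
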